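\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Qb{\mathbf{Q}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\dd{{\rm d}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\cF{{\cal F}}
\def\cX{{\cal X}}
\def\cL{{\cal L}}
\def\I{{\rm I}}
\def\Var{\mathop{\rm Var}}

\begin{document}
\title{Minimal Defect in Approximation of BSDE with Hidden Forward Equation
and Unknown Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a BSDE with Lipschitz driver whose linear forward equation has
unknown volatility and is observed in white noise of level $\e\to0$.
Chernoyarov and Kutoyants approximated its solution, with error of order
$\sqrt\e$, by a process which does not satisfy the equation. We show that, under
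regularity and non-degeneracy conditions, this cannot be repaired even
asymptotically. The defect of an observable process is the term which has to be
added to the driver to make the equation true. First, for a finite-dimensional
parameter, we find the asymptotic minimax $L^p$ norm of the defect over uniformly
consistent approximations. It is a positive constant. Then we replace consistency
by a penalty on the terminal error and obtain a positive lower bound for all
square integrable approximations. This bound is sharp for the drivers
$F_0(t,y)+\alpha z$. Finally, for H\"older volatilities, a smooth terminal
function and penalty $1/\e$, we show that the minimax risk grows as $\ln(1/\e)$
and find the exact constant.
\end{abstract}

\section{Introduction}

A backward stochastic differential equation (BSDE) prescribes the terminal value
of a process and the form of its drift. The linear theory is due to Bismut
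\cite{B73} and the nonlinear one to Pardoux and Peng \cite{PP90}; for
applications see El Karoui {\it et al.} \cite{EPQ97}. In the Markovian case the
data are a forward diffusion $Y_t$, a driver $F(t,y,z,s)$ and a terminal function
$\Phi(y)$. The solution is $U(t,Y_t)$, where $U$ solves a parabolic equation.

When the forward equation contains an unknown parameter $\vt$, the solution has
to be estimated. For an observed forward process this was done by Kutoyants and
Zhou \cite{KZ14}, Kutoyants \cite{Kut14}, and Gasparyan and Kutoyants
\cite{GK15}. Their criterion of optimality is the mean square error at a fixed
time.

Chernoyarov and Kutoyants \cite{CK20} took up the case where $Y_t$ is a linear
diffusion with volatility $b(\vt,t)$, seen only through white noise of level
$\e$. In the filtration of the observations the equation is
\begin{equation}\label{bsde}
\dd Z^\e_t=-F(t,m_t,Z^\e_t,s^\e_t)\,\dd t+s^\e_t\,\dd\bar W_t,\qquad
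Z^\e_T=\Phi(m_T),
\end{equation}
where $m_t$ is the Kalman--Bucy filter and $\bar W_t$ is the innovation process.
The solution of the limit equation ($\e=0$) is $Z_t=U(t,Y_t,\vt)$,
$s_t=b(\vt,t)U'_y(t,Y_t,\vt)$. After a learning interval $[0,\tau]$ they
substitute a One-step MLE-process and an adaptive filter $\hat m_t$ in the
solution of a PDE, and obtain a process $\hat Z_t$ at distance of order $\sqrt\e$
from $Z_t$. They point out that $\hat Z_t$ does not satisfy the BSDE. The same
happens in \cite{KZ14}, where the additional terms are written down.

We ask how far this can be improved. Any observable It\^o process satisfies
\begin{equation}\label{defect}
\dd\bar Z_t=-\left[F(t,m_t,\bar Z_t,\bar s_t)+r_t\right]\dd t
+\bar s_t\,\dd\bar W_t,\qquad \tau\le t\le T,
\end{equation}
with some process $r_t$, which we call its {\it defect}. The $L^2$ norms of $r$
and of $\bar Z_T-\Phi(m_T)$ are the two quantities in the standard stability
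estimate for BSDE (\cite{EPQ97}, Proposition 2.1). The defect can be made zero if
$\vt$ is known. It can also be made zero if $\e=0$, since then $\vt$ is read off
the quadratic variation of $Y$. The problem is: {\it can the defect tend to zero
with $\e$ when $\vt$ is unknown?}

The answer is negative. Let $\I_t$ be the normalized Fisher information matrix of
the observations on $[0,t]$, let $\lambda_t=\frac{\dd}{\dd t}\ln\det\I_t$ and
$\zeta\sim{\cal N}(0,1)$. We suppose that $F$ is Lipschitz in $(z,s)$ and locally
Lipschitz in $y$. In the first two statements $\vt\in\mathbb R^d$ is
identifiable, and $b$ and $U$ are smooth. The bounds are asymptotic and locally
minimax.
\begin{itemize}
\item Over uniformly consistent approximations, the least value of
$\Ex\int_\tau^T|r_t|^p\dd t$, $p\ge1$, is
$(\Ex|\zeta|^p)^2\int_\tau^T\lambda_t^{p/2}\,\Ex|s_t|^p\,\dd t$
(Theorem \ref{T1}).
\item Over all approximations with square integrable $\bar s$, consistent or not,
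the risk $\Ex\int_\tau^Tr_t^2\dd t+N\,\Ex(\bar Z_T-\Phi(m_T))^2$ is at least
$$
\int_\tau^T\Ex s_t^2\;\Ex\frac{\lambda_t\zeta^2}{1+H_t\lambda_t\zeta^2}\,\dd t
$$
with an explicit function $H_t$. The bound is attained if $F=F_0(t,y)+\alpha z$
(Theorem \ref{T2}).
\item If $b(\cdot)$ is only known to lie in a H\"older ball of order $\beta\le1$,
$\Phi$ is smooth and $N=1/\e$, then the least value of the same risk is
$$
\left[\frac{b(T)^2\,\Ex\Phi'(Y_T)^2}{2\beta+1}+o(1)\right]\ln\frac1\e
$$
(Theorem \ref{T3}).
\end{itemize}

The closest earlier results are those of Kutoyants on estimation of the parameter
\cite{Kut19} and on efficient adaptive filtering \cite{Kut24} in this model. The
expansions of Sections 2.2 and 2.3 are variants of his, proved here in the form
we need. A lower bound for adaptive filters does not by itself bound the defect.
In the defect the filtering error is multiplied by $\bar s_t$, and the
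statistician may choose $\bar s_t$ small just when a large error is expected.
Theorem \ref{T2} shows that this does lower the risk.

Several other ideas are borrowed. The role of $\ln\det\I_t$ as the price of
prediction with an unknown parameter is classical \cite{CB90}. Completion of
squares is the usual tool in linear-quadratic control of BSDE \cite{LZ01}. The
weight $1/(T-t)$ appears in the replication of random variables by ordinary
integrals \cite{D12}, \cite{BZ22}. Discretized preliminary estimators and the
negligibility of the set of superefficiency go back to Le Cam (see \cite{V98}).
In Theorem \ref{T3} we use pre-averaging \cite{J09} and the standard bump
alternatives for spot volatility (cf.\ \cite{MS10}).

\section{Main results}

\subsection{Model of observations and BSDE}

The hidden process $Y$ and the observed process $X$ satisfy, for $0\le t\le T$,
\begin{align*}
\dd Y_t&=-a(t)Y_t\,\dd t+b(t)\,\dd V_t,& Y_0&=y_0,\\
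\dd X_t&=f(t)Y_t\,\dd t+\e\sigma(t)\,\dd W_t,& X_0&=0,
\end{align*}
where $V$ and $W$ are independent Wiener processes. Everything is known except
the volatility $b$, which belongs to a given class $\mathscr V$.

\medskip
{\it Conditions ${\cal A}$.}

${\cal A}_1$. {\it The function $a$ is continuous. The functions $f,\sigma$ are
positive and continuously differentiable.}

${\cal A}_2$. {\it The functions in $\mathscr V$ take values in
$[b_-,b_+]\subset(0,\infty)$ and have a common modulus of continuity $\omega$.}

${\cal A}_3$. {\it The function $F$ is continuous and, for some $L>0$,}
\begin{multline*}
|F(t,y,z,s)-F(t,y',z',s')|\\
\le L(1+|y|^L+|y'|^L)|y-y'|+L|z-z'|+L|s-s'|.
\end{multline*}

Throughout, $\e$ is small and $c,C$ are positive constants independent of $\e$,
$b$ and $t$. For a random variable $G$ we write $G=O(\varphi)$ if
$\|G\|_q\le C_q\varphi$ for every $q<\infty$, and $G=o(\varphi)$ if
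$\|G\|_q/\varphi\to0$ for every $q<\infty$ as $\e\to0$. These relations are
uniform in the volatility and in the indicated range of $t$. We call a function
{\it regular} if it is continuous and has a polynomial majorant. If $\psi$ is
regular, $G=O(1)$ and $G'=G+o(1)$, then $\psi(G')=\psi(G)+o(1)$.

Let $\cF_t$ be the filtration generated by $X$. Put
$$
g=\frac f\sigma,\qquad \dd\cX_t=\frac{\dd X_t}{\e\sigma(t)},\qquad
m_t=\Ex_b(Y_t|\cF_t),\qquad \mu_t=\frac{g(t)m_t}{\e},
$$
and $B_t=\e^{-1}g(t)\Ex_b(Y_t-m_t)^2$. The innovation
$\bar W_t=\cX_t-\int_0^t\mu_u\dd u$ is an $\cF_t$-Wiener process under $\Pb_b$.
With $a_*=2a-g'/g$, the Kalman--Bucy equations (\cite{LS01}, Theorem 10.1) read
\begin{align}
\dd m_t&=-a\,m_t\,\dd t+B_t\,\dd\bar W_t,& m_0&=y_0,\label{kb}\\
B_t'&=-a_*B_t+\e^{-1}g\,(b^2-B_t^2),& B_0&=0.\label{ric}
\end{align}
The laws of $X$ for different volatilities are equivalent. Let $b^1$ be another
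volatility, let $\mu^1,B^1$ be computed with it, and put
$\Delta_t=\mu^1_t-\mu_t$. The likelihood ratio of $b^1$ to $b$ on $\cF_t$ is
(\cite{LS01}, Chapter 7)
\begin{equation}\label{lr}
\cL_t=\exp\Big\{\int_0^t\Delta_u\,\dd\bar W_u-\frac12\int_0^t\Delta_u^2\,\dd u\Big\}.
\end{equation}

Fix $\tau\in(0,T)$. An {\it approximation} is a family, indexed by $\e$, of
processes
$$
\bar Z_t=\bar Z_\tau+\int_\tau^tv_u\,\dd u+\int_\tau^t\bar s_u\,\dd\cX_u,
\qquad\tau\le t\le T.
$$
Here $\bar Z_\tau$ is $\cF_\tau$-measurable, $v$ and $\bar s$ are progressively
measurable with $\int_\tau^T(|v_t|+\bar s_t^2)\dd t<\infty$ a.s., and none of
them depends on $b$. It is {\it square integrable} if
$\sup_b\Ex_b\int_\tau^T\bar s_t^2\dd t<\infty$ for each $\e$; no bound uniform in
$\e$ is required. Equation \eqref{defect} holds with
\begin{equation}\label{r}
r_t=-v_t-\bar s_t\mu_t-F(t,m_t,\bar Z_t,\bar s_t).
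\end{equation}
For $p\ge1$ and $N>0$ we study the risks
$$
R_p(b)=\Ex_b\int_\tau^T|r_t|^p\,\dd t,\qquad
J_N(b)=R_2(b)+N\,\Ex_b\big(\bar Z_T-\Phi(m_T)\big)^2 .
$$

\begin{lemma}\label{L1}
Under the conditions ${\cal A}$ we have $0\le B_t\le C$, $m_t-Y_t=O(\sqrt\e)$ and
\begin{equation}\label{Bb}
|B_t-b(t)|\le C\big(\e+\omega(\e)+e^{-ct/\e}\big).
\end{equation}
For $b,b^1\in\mathscr V$,
\begin{align}
B^1_t-B_t&=\frac1\e\int_0^te^{-\int_u^t[a_*+g(B^1+B)/\e]}\,
g(u)\big[b^1(u)^2-b(u)^2\big]\dd u,\label{dB}\\
\Delta_t&=\frac{g(t)}\e\int_0^te^{-\int_u^t[a+gB^1/\e]}\,(B^1_u-B_u)\,\dd\bar W_u,
\label{dm}
\end{align}
and both exponentials lie between $c\,e^{-C(t-u)/\e}$ and $Ce^{-c(t-u)/\e}$.
\end{lemma}
\begin{proof}
The right side of \eqref{ric} is positive at $B=0$ and negative at $B=2b_+$.
Hence $0\le B_t\le2b_+$, and the Gaussian variable $m_t-Y_t$ is $O(\sqrt\e)$.
Write \eqref{ric} as $B'=-\e^{-1}q\,(B-b)+O(1)$, where $q=g(b+B)\in[c,C]$. Then
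$$
B_t=\int_0^t\e^{-1}q_u\,e^{-\e^{-1}\int_u^tq}\;b(u)\,\dd u+O(\e).
$$
The weight of $b(u)$ is at most $C\e^{-1}e^{-c(t-u)/\e}$ and has total mass
$1-O(e^{-ct/\e})$. Since $|b(u)-b(t)|\le(1+(t-u)/\e)\,\omega(\e)$, we get
\eqref{Bb}. In particular $B_t\ge b_-/2$ for $t\ge C\e$, and the bounds on the
exponentials follow. Formulas \eqref{dB} and \eqref{dm} solve the linear
equations obtained by subtracting two copies of \eqref{ric} and of \eqref{kb}.
In the second copy of \eqref{kb} the innovation is $\dd\bar W_t-\Delta_t\dd t$.
\end{proof}

\subsection{Preliminary estimator}

Let $\mathscr V=\{b(\vt,\cdot),\vt\in\Theta\}$, where $\Theta\subset\mathbb R^d$
is open, bounded and convex. A dot denotes the gradient in $\vt$.

\medskip
{\it Conditions ${\cal B}$.}

${\cal B}_1$. {\it The functions $b$ and $\dot b$ are continuous on
$\bar\Theta\times[0,T]$.}

${\cal B}_2$. {\it For all $\theta,\vt\in\Theta$ we have
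$\int_0^\tau[b(\theta,t)-b(\vt,t)]^2\dd t\ge c\,|\theta-\vt|^2$.}

\medskip
Put
$$
j_t(\vt)=\dot b(\vt,t)\sqrt{\frac{g(t)}{2b(\vt,t)}},\quad
\I_t(\vt)=\int_0^tj_uj_u^\top\dd u,\quad
\lambda_t(\vt)=j_t^\top\I_t^{-1}j_t=\frac{\dd}{\dd t}\ln\det\I_t .
$$
By ${\cal B}_2$ the matrices $\I_t^{-1}$ are bounded for $t\ge\tau$. We write
$m_t(\theta)$, $\mu_t(\theta)$, $\bar W_t(\theta)$ for the processes computed
from $X$ with the value $\theta$, and omit the argument when it is the true value
$\vt$. Introduce the rapidly oscillating process
$$
\xi_t(\theta)=\int_0^tk_\theta(t,u)\,\dd\bar W_u(\theta),\qquad
k_\theta(t,u)=\sqrt{\frac{2g(u)b(\theta,u)}{\e}}\;
e^{-\frac1\e\int_u^tg\,b(\theta,\cdot)} .
$$
Under $\Pb_\vt$ the variable $\xi_t$ is centered Gaussian with variance
$1-e^{-\frac2\e\int_0^tgb}$. Below $\theta=\vt+\sqrt\e\,h\in\Theta$ and
$\Delta_t=\mu_t(\theta)-\mu_t$.

\begin{lemma}\label{L2}
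Under the conditions ${\cal A},{\cal B}$, uniformly in $h$,
\begin{gather}
|\Ex_\vt\Delta_t\Delta_u|\le C|h|^2e^{-c|t-u|/\e},\qquad
\Ex_\vt\int_0^\tau\Delta_t^2\,\dd t\ge c|h|^2,\label{cov}\\
\Delta_t=O(|h|),\qquad \xi_t(\theta)-\xi_t=O(\sqrt\e\,|h|).\label{xi}
\end{gather}
For every $t_0>0$, uniformly in $t\ge t_0$ and bounded $h$,
\begin{equation}\label{lin}
\Delta_t=h^\top j_t\,\xi_t+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The functions $[b(\theta,\cdot)-b(\vt,\cdot)]/|\theta-\vt|$ are bounded and
equicontinuous. Substitute $u=t-\e x$ in \eqref{dB} and use \eqref{Bb}. We obtain
$|B_t(\theta)-B_t|\le C|\theta-\vt|$ for all $t$, and
$$
B_t(\theta)-B_t=b(\theta,t)-b(\vt,t)+|\theta-\vt|\,o(1),\qquad t\ge t_0/2 .
$$
Take the kernel of the Wiener integral \eqref{dm} at $u=t-\e x$ and multiply it
by $\sqrt\e$. The result is bounded by $C|h|e^{-cx}$, which gives the first
relations in \eqref{cov} and \eqref{xi}. For $t\ge t_0$ and bounded $x$ it equals
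$$
g(t)\,e^{-g(t)b(\theta,t)x}\;\frac{b(\theta,t)-b(\vt,t)}{\sqrt\e}+|h|\,o(1).
$$
Comparison with $\sqrt\e\,k_\vt(t,t-\e x)$ gives \eqref{lin}. Integration of the
square gives, uniformly in all $h$,
$$
\Ex_\vt\Delta_t^2=\frac{g(t)[b(\theta,t)-b(\vt,t)]^2}{2\e\,b(\theta,t)}+|h|^2o(1).
$$
With $t_0$ small, ${\cal B}_2$ yields the second relation in \eqref{cov}.
Finally,
$$
\xi_t(\theta)-\xi_t=\int_0^t(k_\theta-k_\vt)(t,u)\,\dd\bar W_u
-\int_0^tk_\theta(t,u)\Delta_u\,\dd u,
$$
and $|k_\theta|+|\dot k_\theta|\le C\e^{-1/2}e^{-c(t-u)/\e}$. So both terms are
$O(\sqrt\e|h|)$.
\end{proof}

Let $\Theta_\e$ be a maximal $\sqrt\e$-separated subset of $\Theta$. The
preliminary estimator $\bar\vt$ maximizes the likelihood of
$(X_t,0\le t\le\tau)$ over the finite set $\Theta_\e$.

\begin{proposition}\label{P1}
Assume ${\cal A},{\cal B}$. Let the random variables $G(\theta)$ satisfy
$G(\theta)=O(1+|h|)$, and $G(\theta)=o(1)$ uniformly on bounded sets of $h$. Then
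$G(\bar\vt)=o(1)$.
\end{proposition}
\begin{proof}
Let $l(\theta)=\ln\cL_\tau$, see \eqref{lr}. By \eqref{cov},
$\Ex_\vt l(\theta)\le-c|h|^2$ and
$$
\Var l(\theta)\le C|h|^2+C\int_0^\tau\!\!\int_0^\tau(\Ex_\vt\Delta_t\Delta_u)^2\dd t\,\dd u
\le C(|h|^2+\e|h|^4)\le C|h|^2,
$$
because $\Theta$ is bounded. The variable $l(\theta)-\Ex_\vt l(\theta)$ belongs
to the second Wiener chaos, on which all $L^q$ norms are equivalent (\cite{J97},
Theorem 5.10). Hence it is $O(|h|)$. There is $\theta_*\in\Theta_\e$ within
distance $\sqrt\e$ of $\vt$, and $l(\theta_*)=O(1)$. By the Markov inequality,
for every $n$,
$$
\Pb_\vt(\bar\vt=\theta)\le\Pb_\vt\big(l(\theta)\ge l(\theta_*)\big)\le C_n(1+|h|)^{-n}.
$$
Now
$\Ex_\vt|G(\bar\vt)|^q\le\sum_{\theta\in\Theta_\e}\|G(\theta)\|_{2q}^q\,
\Pb_\vt(\bar\vt=\theta)^{1/2}$. The points $h$ in this sum are $1$-separated. So
the terms with $|h|>M$ contribute at most $C/M$. The other terms are bounded in
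number and tend to zero.
\end{proof}

\subsection{One-step MLE-process}

Define
$$
S_t(\theta)=\int_0^tj_u(\theta)\,\xi_u(\theta)\,\dd\bar W_u(\theta),\qquad
\eta_t=j_t^\top\I_t^{-1}S_t\quad(t\ge\tau).
$$
Below $\zeta,\zeta'$ are standard normal variables, independent of each other and
of everything else. Regular functions may depend on $\vt\in\bar\Theta$ and on
$t$; we suppress these arguments.

\begin{lemma}\label{L3}
Assume ${\cal A},{\cal B}$.

{\rm(a)} Let $t_0\ge0$ and let $A_t$, $t_0\le t\le T$, be an adapted vector
process with $A_t=O(1)$ and $A_t-A_u=O(|t-u|^{1/2})$. Let $\psi(A,x)$ be regular
and $\Ex\psi(A,\zeta)=0$ for all $A$. Then
$$
\sup_{t_0\le t\le T}\Big|\int_{t_0}^t\psi(A_u,\xi_u)\,\dd u\Big|=o(1).
$$

{\rm(b)} We have $S_t\Rightarrow{\cal N}(0,\I_t)$. For any regular $\psi$,
uniformly in $\vt$,
$$
\Ex_\vt\int_\tau^T\psi(m_t,\eta_t,\xi_t)\,\dd t\longrightarrow
\int_\tau^T\Ex_\vt\,\psi\big(Y_t,\sqrt{\lambda_t}\,\zeta',\zeta\big)\,\dd t .
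$$
\end{lemma}
\begin{proof}
(a) For $u\ge t_0+\sqrt\e$ let $\xi_u^\circ$ be the part of the integral $\xi_u$
over $[u-\sqrt\e,u]$, normalized to variance one. It is independent of
$\cF_{u-\sqrt\e}$, and $\xi_u^\circ=\xi_u+o(1)$. Thus
$G_u=\psi(A_{u-\sqrt\e},\xi_u^\circ)$ equals $\psi(A_u,\xi_u)+o(1)$, and
$\Ex_\vt G_uG_v=0$ for $|u-v|>\sqrt\e$. Hence the integral tends to zero in $L^2$
for each $t$. Its H\"older norm of order $1/2$ in $t$ is $O(1)$ by the
Cauchy--Schwarz inequality. So the convergence is uniform in $t$ and holds in
every $L^q$.

(b) By (a) and \eqref{Bb},
\begin{equation}\label{br}
\int_0^tj_uj_u^\top\xi_u^2\,\dd u=\I_t+o(1),\qquad
\int_0^te^{\int_0^ua}B_u\,j_u\,\xi_u\,\dd u=o(1).
\end{equation}
These are the bracket of the martingale $S_t$ and its mutual bracket with the
martingale $m_te^{\int_0^ta}$. The bracket of the latter tends to
$\int_0^te^{2\int_0^ua}b^2\dd u$. Continuous martingales whose brackets converge
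in probability to a deterministic continuous limit are asymptotically Gaussian
(\cite{EK86}, Theorem 7.1.4). Therefore, along any convergent sequence of values
of $\vt$, the pair $(m_t,S_t)$ converges in law to $Y_t$ and an independent
${\cal N}(0,\I_t)$ vector. All its moments are bounded. By (a) we may replace
$\psi(m_t,\eta_t,\xi_t)$ by its Gaussian average in the last argument. The claim
follows, and it is uniform because $\bar\Theta$ is compact.
\end{proof}

For $t\ge\tau$ the One-step MLE-process is
$\vt^\star_t=\bar\vt+\sqrt\e\,\I_t(\bar\vt)^{-1}S_t(\bar\vt)$. As in \cite{KZ14},
the score includes the learning interval. In view of \eqref{lin} we estimate
$\mu_t$ and the innovation by
$$
\hat\mu_t=\mu_t(\bar\vt)+\frac{(\vt^\star_t-\bar\vt)^\top}{\sqrt\e}\,
j_t(\bar\vt)\,\xi_t(\bar\vt),\qquad \dd\hat W_t=\dd\cX_t-\hat\mu_t\,\dd t .
$$

\begin{proposition}\label{P2}
Assume ${\cal A},{\cal B}$. For $\tau\le t\le T$ the differences $\bar\vt-\vt$,
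$m_t(\bar\vt)-m_t$ and $\xi_t(\bar\vt)-\xi_t$ are $o(1)$, and
\begin{equation}\label{mu}
\hat\mu_t-\mu_t=\xi_t\,\eta_t+o(1).
\end{equation}
\end{proposition}
\begin{proof}
The first three statements follow from \eqref{xi} and Proposition \ref{P1}. Since
$\sqrt\e|h|\le C$, we have $\xi_t(\theta)=O(1)$. Since
$\dd\bar W_u(\theta)=\dd\bar W_u-\Delta_u\dd u$, we have $S_t(\theta)=O(1+|h|)$.
For bounded $h$, relations \eqref{xi}, \eqref{lin} and \eqref{br} give
$S_t(\theta)=S_t-\I_th+o(1)$. Hence
$$
G(\theta)=\Delta_t+\xi_t(\theta)\,j_t(\theta)^\top\I_t(\theta)^{-1}S_t(\theta)-\xi_t\eta_t
$$
satisfies the assumptions of Proposition \ref{P1}, and $G(\bar\vt)=o(1)$ is
\eqref{mu}.
\end{proof}

\subsection{Bayesian risk}

Let the volatility $b$ be a random element of $\mathscr V$, independent of
$(V,W)$, with a prior law which may depend on $\e$. Write $\PP,\EE$ for the joint
law. The symbols $O,o$ now refer to $\PP$, and $m_t,\mu_t,B_t,r_t$ are computed
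with the random $b$. Put
$$
\tilde m_t=\EE(Y_t|\cF_t),\quad \tilde\mu_t=\EE(\mu_t|\cF_t),\quad
\Gamma_t^{(p)}=\inf_{x}\EE\big(|\mu_t-x|^p\,|\cF_t\big),
$$
and $\Gamma_t=\Gamma_t^{(2)}=\Var(\mu_t|\cF_t)$. The process
$\tilde W_t=\cX_t-\int_0^t\tilde\mu_u\dd u$ is an $\cF_t$-Wiener process under
$\PP$. The general filtering equation (\cite{LS01}, Theorem 8.1) gives
$$
\dd\tilde m_t=-a\,\tilde m_t\,\dd t+\tilde B_t\,\dd\tilde W_t,\qquad
\tilde B_t=\e^{-1}g(t)\Var(Y_t|\cF_t).
$$

\begin{lemma}\label{L4}
Assume ${\cal A}$, and let $\sup_t|b(t)-b_0(t)|=o(1)$ for a nonrandom
$b_0\in\mathscr V$. Then $\tilde m_t-m_t=O(\sqrt\e)$, $\tilde B_t=O(1)$, and
$\tilde B_t=b_0(t)+o(1)$ for $t\ge t_0>0$. The solution of
$$
\dd\tilde Y_t=-a\,\tilde Y_t\,\dd t+b_0(t)\,\dd\tilde W_t,\qquad\tilde Y_0=y_0,
$$
satisfies $\sup_t|\tilde Y_t-Y_t|=o(1)$.
\end{lemma}
\begin{proof}
By \eqref{dB} and \eqref{dm}, $m_t$ differs by $o(\sqrt\e)$ from the
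$\cF_t$-measurable filter computed with $b_0$. Hence
$\tilde m_t-m_t=o(\sqrt\e)$ and $\Var(m_t|\cF_t)=o(\e)$. The statements on
$\tilde B_t$ follow from \eqref{Bb} and the identity
$$
\tilde B_t=\EE(B_t|\cF_t)+\e^{-1}g(t)\Var(m_t|\cF_t).
$$
They imply $\tilde Y_t=\tilde m_t+o(1)=Y_t+o(1)$. The increments of $Y$ and
$\tilde Y$ are $O(|t-u|^{1/2})$, so by Kolmogorov's criterion the supremum is
$o(1)$ too.
\end{proof}

Choose constants $K\ge1$ and $\chi$ such that, for all values of the arguments,
\begin{equation}\label{mon}
2(z-z')\big[F(t,y,z,s)-F(t,y,z',s')\big]\le\chi(z-z')^2+(1-K^{-1})(s-s')^2 .
\end{equation}
By ${\cal A}_3$ any $K>1$ is possible, with $\chi=2L+L^2K/(K-1)$. If
$F=F_0(t,y)+\alpha z$ with a constant $\alpha$, we can take $K=1$ and
$\chi=2\alpha$. Put
\begin{equation}\label{H}
H_t=K\Big[\frac{e^{\chi(T-t)}}N+\int_0^{T-t}e^{\chi u}\,\dd u\Big].
\end{equation}

We compare an approximation with a reference process
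\begin{equation}\label{ref}
\dd\tilde Z_t=-\big[F(t,\check Y_t,\tilde Z_t,\tilde s_t)+e_t\big]\dd t
+\tilde s_t\,\dd\tilde W_t,
\end{equation}
where $\tilde Z,\check Y,\tilde s,e$ are $\cF_t$-adapted and $O(1)$. Set
$\delta_t=\bar Z_t-\tilde Z_t$, $\kappa_t=\bar s_t-\tilde s_t$ and
\begin{align*}
\tilde r_t&=r_t+F(t,m_t,\bar Z_t,\bar s_t)-F(t,\check Y_t,\bar Z_t,\bar s_t)-e_t,\\
\rho_t&=-v_t-\bar s_t\tilde\mu_t-F(t,\check Y_t,\bar Z_t,\bar s_t)-e_t .
\end{align*}
The process $\rho_t$ is adapted, and
$\tilde r_t=\rho_t-\bar s_t(\mu_t-\tilde\mu_t)$ by \eqref{r}. Therefore
\begin{gather}
\EE(|\tilde r_t|^p|\cF_t)\ge\max\big(|\rho_t|^p,\,|\bar s_t|^p\Gamma_t^{(p)}\big),\qquad
\EE(\tilde r_t^2|\cF_t)=\rho_t^2+\bar s_t^2\Gamma_t,\label{cond}\\
\dd\delta_t=-\big[F(t,\check Y_t,\bar Z_t,\bar s_t)-F(t,\check Y_t,\tilde Z_t,\tilde s_t)
+\rho_t\big]\dd t+\kappa_t\,\dd\tilde W_t .\label{delta}
\end{gather}

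\begin{lemma}\label{L5}
Assume ${\cal A}$. Every square integrable approximation satisfies
$$
\EE\Big[\int_\tau^T\tilde r_t^2\,\dd t+N\delta_T^2\Big]\ge
\EE\int_\tau^T\frac{\tilde s_t^2\,\Gamma_t}{1+H_t\Gamma_t}\,\dd t .
$$
\end{lemma}
\begin{proof}
Suppose that the left side is finite. Then $\rho$, $\kappa$ and $\delta_T$ are
square integrable. The Gronwall lemma, applied to \eqref{delta} pathwise and
backward from $T$, gives $\EE\sup_t\delta_t^2<\infty$.

The function $P_t=K/H_t$ satisfies $P'=\chi P+P^2$ and $P_T=N$. By \eqref{delta}
and \eqref{mon}, the drift of $P_t\delta_t^2$ is at least
$$
P_t^2\delta_t^2-2P_t\delta_t\rho_t+K^{-1}P_t\kappa_t^2\ge-\rho_t^2+\kappa_t^2/H_t ,
$$
and its local martingale part is a martingale. Hence
$\EE[N\delta_T^2+\int_\tau^T\rho_t^2\dd t]\ge\EE\int_\tau^T\kappa_t^2H_t^{-1}\dd t$.
It remains to use \eqref{cond} and
$$
\min_s\Big[\frac{(s-\tilde s)^2}H+\Gamma s^2\Big]=\frac{\tilde s^2\Gamma}{1+H\Gamma}.
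\qedhere
$$
\end{proof}

In the parametric case we use the following prior. Let $\Theta_0\subset\Theta$ be
a Borel set and let $\vt_0\in\Theta$ be a Lebesgue density point of it. For
example, $\Theta_0$ may be any neighborhood of $\vt_0$. Fix $n\ge1$ and let $\Qb$
be the law ${\cal N}(0,n\,{\rm Id})$ on $\mathbb R^d$. The set
$\mathbb U_\e=\{h:\vt_0+\sqrt\e h\in\Theta_0\}$ satisfies
$\Qb(\mathbb U_\e)\to1$. We take
\begin{equation}\label{prior}
\vt=\vt_0+\sqrt\e\,h,\qquad h\sim\Qb(\,\cdot\,|\mathbb U_\e).
\end{equation}
Let $\lambda_{t,n}$ be the value of $j_t^\top(\I_t+n^{-1}{\rm Id})^{-1}j_t$ at
$\vt_0$. It increases to $\lambda_t(\vt_0)$ as $n\to\infty$.

\begin{lemma}\label{L6}
Assume ${\cal A},{\cal B}$. Under the prior \eqref{prior}, for every
$t\in[\tau,T]$ and $p\ge1$,
$$
\Big(\Ex|\zeta|^p\;\lambda_{t,n}^{p/2}\,|\xi_t(\vt_0)|^p-\Gamma_t^{(p)}\Big)^+
\longrightarrow0\quad\text{in $\PP$-probability}.
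$$
\end{lemma}
\begin{proof}
We work first under $\Pb_{\vt_0}$, and write $\Delta_t(h)$, $\cL_t(h)$ for the
alternative $\vt_0+\sqrt\e h$. Put
$\cL^0(h)=\exp\{h^\top S_t-\frac12h^\top\I_th\}$. By \eqref{lr}, Lemma \ref{L2}
and \eqref{br}, $\cL_t(h)-\cL^0(h)\to0$ in probability for each $h$. The variable
$\cL_t(h)$ has mean one, and by Lemma \ref{L3}(b) so has its limit in law. Hence
it is uniformly integrable. By dominated convergence in $h$, events of $\cF_t$
whose $\Pb_{\vt_0}$-probability tends to zero have $\PP$-probability tending to
zero. So it suffices to prove the statement under $\Pb_{\vt_0}$.

On the event $\{|S_t|\le M\}$ we have $\cL^0(h)\le e^{M|h|}$. The expectation of
$|\cL_t(h)-\cL^0(h)|$ over this event tends to zero and is at most $1+e^{M|h|}$.
Since $S_t$ is tight and $\Qb(\mathbb U_\e)\to1$, it follows that
$$
\int\big|\cL_t(h){\bf1}_{\mathbb U_\e}(h)-\cL^0(h)\big|\,\Qb(\dd h)\longrightarrow0
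$$
in probability. Also $\int\cL^0\dd\Qb\ge c$ by Jensen's inequality. Thus the
total variation distance between the posterior law $\Qb_t$ of $h$ and the law
$\Qb_t^0$ proportional to $\cL^0\Qb$ tends to zero in probability. The law
$\Qb_t^0$ is Gaussian with covariance $(\I_t+n^{-1}{\rm Id})^{-1}$.

Fix $A>0$. The function $\phi(x)=\min(|x|^p,A)$ is bounded and Lipschitz. On
$\{|S_t|\le M\}$ we have $\dd\Qb_t^0/\dd\Qb\le Ce^{M|h|}$. Hence \eqref{lin} and
Fubini's theorem give
$$
\sup_x\Big|\int\phi(\Delta_t(h)-x)\,\Qb_t(\dd h)
-\int\phi(h^\top j_t\xi_t-x)\,\Qb_t^0(\dd h)\Big|\longrightarrow0
$$
in probability. The infimum over $x$ of the first integral is at most
$\Gamma_t^{(p)}$. The second integral is smallest when $x$ is the mean of
$h^\top j_t\xi_t$, because a normal density is symmetric and unimodal. It then
equals $\Ex[\phi(\lambda_{t,n}^{1/2}\xi_t\zeta)|\xi_t]$. Since $\xi_t$ is tight,
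we can let $A\to\infty$.
\end{proof}

\subsection{Approximation}

{\it Condition ${\cal C}$. For each $\vt$ the equation
$$
U'_t-a(t)y\,U'_y+\tfrac12b(\vt,t)^2U''_{yy}=-F\big(t,y,U,b(\vt,t)U'_y\big),\qquad
U(T,y,\vt)=\Phi(y),
$$
has a classical solution, and $U$, $U'_y$ are regular on
$[\tau,T]\times\mathbb R\times\bar\Theta$.}

\medskip
Put $\Sigma(t,y,\vt)=b(\vt,t)U'_y(t,y,\vt)$, $Z_t=U(t,Y_t,\vt)$ and
$s_t=\Sigma(t,Y_t,\vt)$. An approximation is {\it consistent} at $\vt$ if
$$
\Ex_\vt\min\Big(1,\sup_{\tau\le t\le T}|\bar Z_t-Z_t|\Big)\longrightarrow0 .
$$
It is {\it uniformly consistent} on a set if this convergence is uniform there.
Introduce the constant
$$
R_p^*(\vt)=\big(\Ex|\zeta|^p\big)^2\int_\tau^T\lambda_t(\vt)^{p/2}\;\Ex_\vt|s_t|^p\,\dd t .
$$
It is positive unless $\dot b(\vt,t)s_t=0$ a.s.\ for almost all $t\in[\tau,T]$.
Define the approximation $Z^\star$ by $s^\star_t=\Sigma(t,m_t(\bar\vt),\bar\vt)$
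and
\begin{equation}\label{star}
\dd Z_t^\star=-F(t,m_t(\bar\vt),Z_t^\star,s_t^\star)\,\dd t+s_t^\star\,\dd\hat W_t,\qquad
Z^\star_\tau=U(\tau,m_\tau(\bar\vt),\bar\vt).
\end{equation}

\begin{theorem}\label{T1}
Assume ${\cal A},{\cal B},{\cal C}$, and let $p\ge1$.

{\rm(i)} Let $\vt_0\in\Theta$ be a density point of a Borel set
$\Theta_0\subset\Theta$. Every approximation which is uniformly consistent on
$\Theta_0$ satisfies
$$
\liminf_{\e\to0}\,\sup_{\vt\in\Theta_0}R_p(\vt)\ge R_p^*(\vt_0).
$$

{\rm(ii)} The approximation $Z^\star$ is uniformly consistent on $\Theta$, and
its risk $R_p(\vt)$ tends to $R_p^*(\vt)$ uniformly on $\Theta$.
\end{theorem}
\begin{proof}
(i) We may pass to a sequence of $\e$ along which the supremum has a finite
limit. Take the prior \eqref{prior} and the process $\tilde Y$ of Lemma \ref{L4}
with $b_0=b(\vt_0,\cdot)$. By It\^o's formula,
\begin{equation}\label{refU}
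\tilde Z_t=U(t,\tilde Y_t,\vt_0),\qquad\tilde s_t=\Sigma(t,\tilde Y_t,\vt_0)
\end{equation}
satisfy \eqref{ref} with $\check Y=\tilde Y$ and $e=0$. By ${\cal A}_3$ we have
$\tilde r_t=r_t+o(1)$, so \eqref{cond} gives $\EE\int_\tau^T|\rho_t|\dd t\le C$.
By consistency and Lemma \ref{L4}, $\sup_t|\delta_t|\to0$ in probability.

We claim that $\kappa_t\to0$ in measure $\dd t\times\dd\PP$. For $0<\nu<1$ let
$T_\nu=\min(T,\inf\{t\ge\tau:|\delta_t|\ge\nu\})$. It\^o's formula for
$\delta_t^2$ gives, after localization,
$$
\EE\int_\tau^{T_\nu}\kappa_t^2\,\dd t\le\nu^2
+2\nu\,\EE\int_\tau^{T_\nu}\big(L\nu+L|\kappa_t|+|\rho_t|\big)\dd t .
$$
Since $2\nu L|\kappa|\le\kappa^2/2+2\nu^2L^2$, the left side is at most $C\nu$.
As $\PP(T_\nu<T)\to0$ and $\nu$ is arbitrary, the claim follows.

Put $G_t=\Ex|\zeta|^p\,\lambda_{t,n}^{p/2}\,|\tilde s_t\,\xi_t(\vt_0)|^p$. By the
claim and Lemma \ref{L6}, $(G_t-|\bar s_t|^p\Gamma_t^{(p)})^+\to0$ in measure.
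This positive part is at most $G_t=O(1)$, so its integral tends to zero. Now
\eqref{cond} yields
$$
\sup_{\vt\in\Theta_0}R_p(\vt)\ge\EE\int_\tau^T|r_t|^p\,\dd t
\ge\EE\int_\tau^TG_t\,\dd t+o(1).
$$
We have $\tilde s_t=\Sigma(t,m_t,\vt)+o(1)$ and $\xi_t(\vt_0)=\xi_t(\vt)+o(1)$.
Hence, by Lemma \ref{L3}(b), the right side tends to
$(\Ex|\zeta|^p)^2\int_\tau^T\lambda_{t,n}^{p/2}\,\Ex_{\vt_0}|s_t|^p\dd t$. Let
$n\to\infty$.

(ii) Since $\dd\hat W_t=\dd\bar W_t-(\hat\mu_t-\mu_t)\dd t$, Proposition \ref{P2}
shows that the defect of $Z^\star$ is
\begin{equation}\label{rstar}
r_t^\star=s_t^\star(\hat\mu_t-\mu_t)+o(1)=\Sigma(t,m_t,\vt)\,\eta_t\,\xi_t+o(1).
\end{equation}
Lemma \ref{L3}(b) gives the limit of the risk, and Lemma \ref{L3}(a) gives
\begin{equation}\label{cum}
\sup_{\tau\le t\le T}\Big|\int_\tau^tr^\star_u\,\dd u\Big|=o(1).
\end{equation}
Take \eqref{refU} for the prior concentrated at the true value, so that
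$\vt_0=\vt$ and $\tilde W=\bar W$. Then $Z^\star_\tau-\tilde Z_\tau$,
$s_t^\star-\tilde s_t$ and $m_t-\tilde Y_t$ are $o(1)$. Subtract \eqref{ref} from
the equation \eqref{defect} for $Z^\star$. By \eqref{cum}, ${\cal A}_3$, the
Burkholder inequality and the Gronwall lemma,
$\sup_t|Z_t^\star-\tilde Z_t|=o(1)$. By Lemma \ref{L4},
$\sup_t|Z^\star_t-Z_t|=o(1)$. All these estimates are uniform in $\vt$.
\end{proof}

One could hope to remove the defect by giving up consistency inside the interval
and keeping only the terminal condition. The next theorem excludes this. With
$H_t$ from \eqref{H}, put
$$
J_N^*(\vt)=\int_\tau^T\Ex_\vt s_t^2\;\;
\Ex\frac{\lambda_t(\vt)\zeta^2}{1+H_t\lambda_t(\vt)\zeta^2}\;\dd t .
$$
This constant is positive whenever $R_2^*(\vt)$ is.

\begin{theorem}\label{T2}
Assume ${\cal A},{\cal B},{\cal C}$, and fix $N>0$.

{\rm(i)} Let $\vt_0\in\Theta$ be a density point of a Borel set
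$\Theta_0\subset\Theta$. Every square integrable approximation satisfies
$$
\liminf_{\e\to0}\,\sup_{\vt\in\Theta_0}J_N(\vt)\ge J_N^*(\vt_0).
$$

{\rm(ii)} Let $F=F_0(t,y)+\alpha z$, $K=1$ and $\chi=2\alpha$. There is a square
integrable approximation whose risk $J_N(\vt)$ tends to $J_N^*(\vt)$ uniformly on
$\Theta$.
\end{theorem}
\begin{proof}
(i) Take \eqref{prior} and \eqref{refU} again. Then $\tilde r_t=r_t+o(1)$ and
$\delta_T=\bar Z_T-\Phi(m_T)+o(1)$. The function $x/(1+H_tx)$, $x\ge0$, is
increasing, bounded and Lipschitz. By Lemmas \ref{L5} and \ref{L6}, the lower
limit in question is at least
$$
\lim_{\e\to0}\EE\int_\tau^T
\frac{\tilde s_t^2\,\lambda_{t,n}\,\xi_t(\vt_0)^2}{1+H_t\lambda_{t,n}\,\xi_t(\vt_0)^2}\,\dd t
=\int_\tau^T\Ex_{\vt_0}s_t^2\;\Ex\frac{\lambda_{t,n}\zeta^2}{1+H_t\lambda_{t,n}\zeta^2}\,\dd t .
$$
The limit is computed by Lemma \ref{L3}(b), as in Theorem \ref{T1}. Let
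$n\to\infty$.

(ii) Put $\bar Z_t=Z_t^\star+D_t$, where $D_\tau=0$ and
\begin{equation}\label{shrink}
\bar s_t=\frac{s_t^\star}{1+H_t\lambda_t(\bar\vt)\,\xi_t(\bar\vt)^2},\quad
\dd D_t=-\Big(\alpha+\frac1{H_t}\Big)D_t\,\dd t+(\bar s_t-s_t^\star)\,\dd\hat W_t .
\end{equation}
Write $\Sigma_t=\Sigma(t,m_t,\vt)$ and $w_t=(1+H_t\lambda_t\xi_t^2)^{-1}$. By
Proposition \ref{P2}, $\bar s_t=w_t\Sigma_t+o(1)$. Also $D_t=O(1)$ and
$D_t-D_u=O(|t-u|^{1/2})$, so Lemma \ref{L3}(a) applies to $A_t=(m_t,S_t,D_t)$.
Adding \eqref{star} and \eqref{shrink}, we find
$$
r_t=\frac{D_t}{H_t}+w_t\Sigma_t\eta_t\xi_t+o(1),\qquad
\bar Z_T-\Phi(m_T)=D_T+o(1).
$$
It\^o's formula for $D_t^2/H_t$ gives
\begin{multline*}
\Ex_\vt\Big[ND_T^2+\int_\tau^T\frac{D_t^2}{H_t^2}\,\dd t\Big]\\
=\Ex_\vt\int_\tau^T\frac{(1-w_t)^2\Sigma_t^2+2D_t(1-w_t)\Sigma_t\eta_t\xi_t}{H_t}\,\dd t+o(1).
\end{multline*}
The last term in the numerator and the cross term in $r_t^2$ are odd in $\xi_t$.
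Their integrals are $o(1)$ by Lemma \ref{L3}(a). Therefore
$$
J_N(\vt)=\Ex_\vt\int_\tau^T\Sigma_t^2
\Big[\frac{(1-w_t)^2}{H_t}+w_t^2\xi_t^2\eta_t^2\Big]\dd t+o(1).
$$
Apply Lemma \ref{L3}(b). With $x=\lambda_t\zeta^2$, the bracket averaged over
$\zeta'$ becomes $(H_tx^2+x)/(1+H_tx)^2=x/(1+H_tx)$.
\end{proof}

At one chosen value of $\vt$ the defect can be zero, since we may solve
\eqref{bsde} for that value. Such exceptional values form a null set.

\begin{corollary}\label{C1}
Assume ${\cal A},{\cal B},{\cal C}$, and let $\e\to0$ along any sequence. If an
approximation is consistent at every $\vt$, then
$\limsup R_p(\vt)\ge R_p^*(\vt)$ for Lebesgue almost all $\vt$. If an
approximation is square integrable, then $\limsup J_N(\vt)\ge J_N^*(\vt)$ for
almost all $\vt$.
\end{corollary}
\begin{proof}
If the first statement fails, there is a rational $x$ such that
$\limsup R_p(\vt)<x<R_p^*(\vt)$ on a set of positive measure. By Egorov's theorem
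this set has a subset $\Theta_0$ of positive measure on which consistency is
uniform and $\sup_{\Theta_0}R_p\le x$ for all small $\e$ of the sequence. This
contradicts Theorem \ref{T1}(i) at a density point $\vt_0\in\Theta_0$. The second
statement follows in the same way from Theorem \ref{T2}(i).
\end{proof}

{\bf Example.} Let $a=0$, $f=\sigma=1$, $b(\vt,t)=\vt$, $F=0$ and $\Phi(y)=y$.
The task is to produce an observable martingale which ends at $m_T$. Here
$s_t=\vt$, $\lambda_t=1/t$ and $H_t=T-t+1/N$. Hence
$$
R_1^*=\frac{4\vt}\pi\big(\sqrt T-\sqrt\tau\big),\quad
R_2^*=\vt^2\ln\frac T\tau,\quad
\lim_{\substack{\tau\to0\\ N\to\infty}}J_N^*
=\vt^2\,\Ex\frac{\zeta^2\ln\zeta^2}{\zeta^2-1}\approx0.75\,\vt^2 .
$$

\subsection{Nonparametric volatility}

Fix $\beta\in(0,1]$ and $M>0$. Let $\mathscr V$ consist of all functions with
$b_-\le b\le b_+$ and $|b(t)-b(u)|\le M|t-u|^\beta$. We call $b_0\in\mathscr V$
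an {\it inner} point if $b_-<b_0<b_+$ and its H\"older constant is less than $M$.
We take $N=1/\e$, which corresponds to the accuracy $\sqrt\e$ obtained in
\cite{CK20}.

\medskip
{\it Condition ${\cal D}$. The function $\Phi$ is twice differentiable and
$\Phi''$ is regular.}

\medskip
Put $\Psi_b(t)=b(t)^2\,\Ex_b\Phi'(Y_t)^2$. This function is jointly continuous in
$t$ and in $b$ (for the uniform metric), and $\mathscr V$ is compact.

\begin{theorem}\label{T3}
Assume ${\cal A}$ and ${\cal D}$.

{\rm(i)} Let $\mathscr U\subset\mathscr V$ be a neighborhood, in the uniform
metric, of an inner point $b_0$. Every square integrable approximation satisfies
$$
\liminf_{\e\to0}\,\sup_{b\in\mathscr U}\frac{J_{1/\e}(b)}{\ln(1/\e)}
\ge\frac{\Psi_{b_0}(T)}{2\beta+1}.
$$

{\rm(ii)} There is a square integrable approximation such that, uniformly on
$\mathscr V$,
$$
\frac{J_{1/\e}(b)}{\ln(1/\e)}\le\frac{\Psi_b(T)}{2\beta+1}+o(1).
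$$
\end{theorem}
\begin{proof}
Put $\ell=\e^{1/(2\beta+1)}$. Then $\e/\ell=\ell^{2\beta}\to0$.

(i) Fix $0<\nu<1/3$ and $K>1$; constants may depend on them. Let $\theta_i$ be
independent and equal to $0$ or $1$ with probability $1/2$. Take the prior
$$
b(t)=b_0(t)+\ell^{\beta+\nu}\,\theta_i\sin^2(\pi t/\ell),\qquad i\ell\le t<(i+1)\ell .
$$
The H\"older constant of the perturbation is at most $C\ell^\nu$, so
$b\in\mathscr U$ for small $\e$. Let $\mathbb T$ be the set of $t\in[\tau,T]$ for
which the fractional part of $t/\ell$ lies in $[\nu,1-\nu]$. We first show that
\begin{equation}\label{big}
\inf_{t\in\mathbb T}\PP\big(\Gamma_t\ge\ell^{3\nu-1}\big)\longrightarrow1 .
\end{equation}

Let $t\in\mathbb T$ lie in the $i$th block. Fix all $\theta_k$, $k\ne i$, and
compare the two volatilities with $\theta_i=1$ and $\theta_i=0$. By \eqref{dB},
the difference of their functions $B$ vanishes before the block and lies between
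$0$ and $C\ell^{\beta+\nu}$. On $[t-\e,t]$ it is at least $c\,\ell^{\beta+\nu}$.
By \eqref{dm}, under either volatility $\Delta_u$ is centered Gaussian, vanishes
before the block, and has variance at most
$C\ell^{2\beta+2\nu}/\e=C\ell^{2\nu-1}$. At $u=t$ its variance is at least
$c\,\ell^{2\nu-1}$.

By \eqref{lr}, the Kullback--Leibler divergence of the two laws on $\cF_t$ is at
most $C\ell^{2\nu}$. By Pinsker's inequality, the posterior probability
$q_t=\PP(\theta_i=1|\cF_t,\theta_k,k\ne i)$ tends to $1/2$ in probability. Hence
$$
G_t=\Var(\mu_t|\cF_t,\theta_k,k\ne i)=q_t(1-q_t)\Delta_t^2
$$
exceeds $2\ell^{3\nu-1}$ with probability tending to one, uniformly in
$t\in\mathbb T$. Since
$\Gamma_t\ge\EE(G_t|\cF_t)\ge2\ell^{3\nu-1}\,\PP(G_t\ge2\ell^{3\nu-1}|\cF_t)$,
we obtain \eqref{big}.

Take $\check Y_t=\tilde m_t$, $\tilde Z_t=\Phi(\tilde m_t)$ and
$\tilde s_t=\Phi'(\tilde m_t)\tilde B_t$. By It\^o's formula and Lemma \ref{L4},
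equation \eqref{ref} holds with $e_t=O(1)$. Thus $\tilde r_t=r_t+O(1)$ and
$\delta_T=\bar Z_T-\Phi(m_T)+O(\sqrt\e)$. Moreover $\tilde s_t=O(1)$ and
$\EE\tilde s_t^2=\Psi_{b_0}(t)+o(1)$ on $[\tau,T]$. Lemma \ref{L5} and
\eqref{big} give
$$
\Big(\sup_{b\in\mathscr U}J_{1/\e}(b)^{1/2}+C\Big)^2\ge
\int_{\mathbb T}\frac{\Psi_{b_0}(t)+o(1)}{H_t+\ell^{1-3\nu}}\,\dd t .
$$
Here $H_t=K(\e+T-t)(1+O(T-t))$. The denominator changes by a factor $1+o(1)$ over
a block, and $\mathbb T$ occupies the fraction $1-2\nu$ of each complete block.
So the integral equals
$$
\big[K^{-1}(1-2\nu)(1-3\nu)\,\Psi_{b_0}(T)+o(1)\big]\ln(1/\ell).
$$
Let $\nu\to0$ and $K\to1$.

(ii) We begin by estimating $b(T)$. For $t_i=T-3\ell+2i\e$,
$0\le i<\lfloor\ell/(2\e)\rfloor$, put
$$
Q_i=\e^{-3/2}\Big(\int_{t_i+\e}^{t_i+2\e}-\int_{t_i}^{t_i+\e}\Big)\frac{\dd X_u}{f(u)} .
$$
The drift of $Y$ contributes $O(\sqrt\e)$ to $Q_i$. Without this contribution the
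$Q_i$ are independent centered Gaussian variables with variances
$\frac23b(T)^2+2g(T)^{-2}+O(\ell^\beta)$. Let $\hat b^2$ be the average of
$\frac32[Q_i^2-2g(T)^{-2}]$, projected onto $[b_-^2,b_+^2]$. Then
$\hat b-b(T)=O(\ell^\beta+\sqrt{\e/\ell})=O(\ell^\beta)$. By \eqref{Bb},
$\hat b-B_t=O(\ell^\beta)$ on $[T-2\ell,T]$.

Let $\hat B_t=b_+$ for $t<T-2\ell$ and $\hat B_t=\hat b$ afterwards. Define
$$
\dd\hat m_t=-a\,\hat m_t\,\dd t+\hat B_t\big(\dd\cX_t-\e^{-1}g\,\hat m_t\,\dd t\big),
\qquad\hat m_0=y_0 .
$$
Then
$$
\dd(\hat m_t-m_t)=-(a+\e^{-1}g\hat B_t)(\hat m_t-m_t)\,\dd t+(\hat B_t-B_t)\,\dd\bar W_t .
$$
Since $\hat b$ is $\cF_{T-2\ell}$-measurable, we can solve this equation
separately before and after $T-2\ell$. We obtain
\begin{equation}\label{mh}
\hat m_t-m_t=O(\sqrt\e)\ \text{ on }[0,T],\qquad
\frac{\hat m_t-m_t}\e=O(\ell^{-1/2})\ \text{ on }[T-\ell,T].
\end{equation}

On $[\tau,T-\ell]$ take $\bar Z_\tau=0$, $\bar s_t=0$ and
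$v_t=(\Phi(\hat m_t)-\bar Z_t)/(T-t)$. Explicitly,
$$
\bar Z_t=(T-t)\int_\tau^t\frac{\Phi(\hat m_u)}{(T-u)^2}\,\dd u=O(1),\qquad
v_t=\frac{\Phi(\hat m_t)}{T-t}-\int_\tau^t\frac{\Phi(\hat m_u)}{(T-u)^2}\,\dd u .
$$
Replacing $\hat m$ by $Y$ changes $v_t$ by $O(\sqrt\e/(T-t))$. Integration by
parts and It\^o's formula for $\Phi(Y_t)$ then give
$$
v_t=\int_\tau^t\frac{b(u)\Phi'(Y_u)}{T-u}\,\dd V_u
+O\Big(1+|\ln(T-t)|+\frac{\sqrt\e}{T-t}\Big).
$$
In particular $v_{T-\ell}=O(\ell^{-1/2})$. The remainder is bounded in
$L^2([\tau,T-\ell]\times\Omega)$, and $r_t=-v_t+O(1)$. Hence
$$
\Big(\Ex_b\int_\tau^{T-\ell}r_t^2\,\dd t\Big)^{1/2}\le
\Big(\int_\tau^{T-\ell}\frac{\Psi_b(u)}{T-u}\,\dd u\Big)^{1/2}+C .
$$
The last integral equals $[\Psi_b(T)+o(1)]\ln(1/\ell)$, uniformly in $b$.

On $[T-\ell,T]$ continue by $\bar Z_t=\Phi(\hat m_t)-(T-t)v_{T-\ell}$. Here
$\bar s_t=\hat b\,\Phi'(\hat m_t)$, and by \eqref{mh}
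$$
r_t=-v_{T-\ell}+\bar s_t\,g(t)\,\frac{\hat m_t-m_t}\e+O(1)=O(\ell^{-1/2}).
$$
So this interval adds a bounded amount to the risk. So does the terminal term,
because $\bar Z_T-\Phi(m_T)=\Phi(\hat m_T)-\Phi(m_T)=O(\sqrt\e)$.
\end{proof}

\section{Discussion}

In \cite{CK20} the error of the adaptive filter is of order $\e$ and does not
enter the limit law of $(\hat Z_t-Z_t)/\sqrt\e$. In the equation, the filtering
error is multiplied by the gain $1/\e$, and \eqref{rstar} shows that it becomes
the whole defect. The defect of $Z^\star$ oscillates on the time scale $\e$, and
its integral tends to zero by \eqref{cum}. This is why the values of the solution
can be estimated consistently although its drift cannot. Our lower bounds concern
the $L^p$ norms of the defect, including the total variation of its integral
($p=1$). They do not apply to the uniform norm of this integral.

The optimal approximation of Theorem \ref{T2} is not obtained by substitution of
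an estimator. The observable process $\xi_t(\bar\vt)$ tells at which moments the
filter is sensitive to the parameter. Formula \eqref{shrink} reduces $\bar s_t$
at those moments and corrects the resulting deviation slowly through the drift.
In the example this keeps the risk bounded as $\tau\to0$, whereas the minimal
quadratic risk of consistent approximations tends to infinity.

Theorems \ref{T1} and \ref{T3} are sharp for all drivers satisfying ${\cal A}_3$.
The lower bound of Theorem \ref{T2} also holds for all of them, but we have
proved it sharp only for $F=F_0(t,y)+\alpha z$. For other drivers the asymptotic
local minimax value of $J_N$ lies between $J_N^*$ and $R_2^*$, the upper bound
being given by $Z^\star$. Its exact value remains open.

\end{document}
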